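\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\usepackage{bm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A universal logarithmic lower bound on entanglement\\ in one-dimensional gases with short-range repulsion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ fermions or interacting bosons on a line, held at fixed density by a harmonic trap, with an arbitrary repulsive pair potential that is integrable at infinity. We prove that the ground state violates the area law: the entanglement entropy across a cut, averaged over any macroscopic range of cuts inside the cloud, is at least $(\frac18-o(1))\ln N$, whatever the potential. The bound already holds for the Shannon mutual information of the positions on the two sides, for which $\frac18$ per cut is the value predicted for a Luttinger liquid. For potentials that are also regular under dilations, such as the contact interaction and power laws, we treat a box in the trap and the translation invariant ground states on a ring. There, an arc of length $\ell$, up to half the ring, has entropy at least $(\frac18-o(1))\ln\ell$, and at least $(\frac14-o(1))\ln\ell$ if its number variance is $\ell^{o(1)}$. For trapped fermions, an averaged logarithmic bound with a smaller coefficient holds for every stable translation invariant potential with extensive energy. All these bounds follow from one inequality between mutual information and momentum fluctuations, which holds in any state and is sharp to leading order. It rests on a Brascamp--Lieb inequality whose optimal constant we compute exactly.
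\end{abstract}

\maketitle

Cold atoms can be confined to one dimension, with a tunable repulsion, and imaged one by one \cite{cold}. This makes it natural to ask how strongly two parts of the cloud are correlated at zero temperature. For free fermions in a harmonic trap, the positions are the eigenvalues of a Gaussian random matrix. Marino, Majumdar, Schehr and Vivo \cite{MMSV} used this fact to follow the variance of the number of particles in a box from the bulk, where it grows like $\ln N$, through the edge. They suggested that their results bear on the entanglement entropy and extend to strongly repulsive bosons. For free fermions the bulk entropy is indeed proportional to the variance at leading order \cite{CLM}. The derivation of this relation uses the determinantal structure, which is lost once the particles interact.

The logarithm is nevertheless believed to survive, in contrast with the area law of gapped chains \cite{Hastings}. Conformal field theory predicts an entropy $\frac c6\ln N$ per cut, with $c=1$ for a spinless fluid \cite{CC,DSVC}, and simulations of the Lieb--Liniger gas agree \cite{Herdman}. Proofs are available for free fermions \cite{free}, including trapped ones \cite{DL,MZ}. For general interactions there are upper bounds in terms of thermodynamic quantities \cite{GA}. There are also arguments of Lieb--Schultz--Mattis type, which can exclude a gap, bounded number fluctuations or short-range entanglement \cite{LSM}, but which give no logarithmic lower bound. In this Letter we prove such a bound for every short-range repulsion, at any strength, with a coefficient that does not depend on the interaction. We use no integrability, perturbation theory or convexity, and we make no assumption on the low-energy theory.

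The Hamiltonian is
\begin{equation}\label{ham}
\mathcal H_N=\sum_{i=1}^N\Big(-\frac12\partial_i^2+\frac{x_i^2}{2N^2}\Big)+\sum_{i<j}w(x_i-x_j).
\end{equation}
The trap frequency $1/N$ is the usual thermodynamic scaling, in which the size of the cloud is proportional to $N$. The particles are fermions or bosons with $q<\infty$ spin states. We speak of a \emph{repulsive gas} if $w=\gamma\delta+v$ does not depend on $N$ or on spin, $0\le\gamma<\infty$, and $v:\mathbb R\to[0,\infty]$ is even, measurable and integrable outside some bounded set. Hard cores are allowed. For bosons we also require that $w$ is not zero. The operator is defined by its quadratic form, on the (anti)symmetric $H^1$ functions of finite potential energy. For spinless fermions with $w(r)=\beta(\beta-2)/4r^2$ and $\beta\ge2$, the positions in the ground state are rescaled eigenvalues of the Gaussian $\beta$-ensemble \cite{SLMS}.

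For a region $A$, Fock space factorizes into the Fock spaces of $A$ and of its complement. Let $S(A)$ be the von Neumann entanglement entropy of a normalized $N$-particle state $\Psi$. Let $I(A)$ be the Shannon mutual information, under $|\Psi|^2$, between the configurations inside and outside $A$. We write $I(y)$ for $I((-\infty,y])$, $H$ for discrete entropy and $h$ for differential entropy. The number $N_A$ of particles in $A$ can be read from either side. Holevo's bound \cite{Holevo} and the maximum entropy bound \cite{CT} give
\begin{equation}\label{holevo}
S(A)\ge I(A)\ge H(N_A),\qquad H(N_A)\le\tfrac12\ln(1+\mathrm{Var}\,N_A)+\tfrac32 .
\end{equation}
A logarithmic number variance therefore accounts for an entropy of order $\ln\ln N$ at most. We bound $I(A)$ instead. For an interval of length $\ell$ in a Luttinger liquid, numerics and field theory give $I\simeq\frac14\ln\ell$, that is, $\frac18\ln\ell$ per cut \cite{AR,Stephan}.

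We now state the results. By \eqref{holevo}, each lower bound on $I$ in a pure state is also one on $S$. Let $E_N$ be the ground state energy of \eqref{ham}, and let $E_N+\mu_N$ be that of $N+1$ particles in the same trap. The Thomas--Fermi radius of the cloud, in units of $N$, is $L_*=\liminf_N\sqrt{2\mu_N}$. For spinless free fermions this is the edge $\sqrt2$ of the semicircle.

\begin{theorem}[half-line]\label{half}
For every repulsive gas, $L_*>0$. Fix $-L_*<L_1<L_2<L_*$. Any sequence of ground states satisfies
\begin{equation}\label{main}
\frac1{L_2-L_1}\int_{L_1}^{L_2}I(NL)\,\dd L\ \ge\ \Big(\frac18-o(1)\Big)\ln N .
\end{equation}
More generally, for fixed $0<\theta\le1$, any sequence of states with energy at most $E_N+N^{-\theta}$ satisfies \eqref{main} with $\theta^2/8$ in place of $1/8$.
\end{theorem}

For regions with two endpoints we need some smoothness. We call $w$ \emph{regular} if, for all $r\neq0$ and $|t|\le\frac12$,
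\begin{equation}\label{regular}
v((1+t)r)+v((1-t)r)\le 2v(r)+Ct^2\,[v(r)+\zeta(r)].
\end{equation}
Here either $\zeta=0$, or else $\zeta(r)=(1+|r|)^{-1-\epsilon}$ with $\epsilon>0$ and $\liminf_{r\to0}v(r)>0$. This covers the Lieb--Liniger gas, all powers $|r|^{-s}$ with $s>1$, and $C^2$ potentials with $v(0)>0$ and $v''(r)=O(|r|^{-3-\epsilon})$.

\begin{theorem}[box and ring]\label{box}
Consider a repulsive gas with regular $w$, and put
\[
\Sigma(\ell,V)=\max\Big\{\frac18\ln\ell,\ \frac14\ln\ell-\frac12\ln(1+V)\Big\}.
\]
(a) Fix $0<L_1<L_2<L_*$. In any sequence of ground states of \eqref{ham}, the average of $I([-NL,NL])$ over $L\in[L_1,L_2]$ is at least $\Sigma(N,V)-o(\ln N)$, where $V=\mathrm{Var}\,N_{(-\infty,0]}$.

(b) Replace the trap by a ring of length $N$, and $w$ by the sum of its periodic translates. In a ground state of definite momentum, every arc $A$ of length $\ell\le N/2$ satisfies
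\[
I(A)\ge\Sigma(\ell,\mathrm{Var}\,N_A)-o(\ln\ell)
\]
as $\ell\to\infty$, uniformly in $N$ and in the ground state.
\end{theorem}

The coefficient is thus $\frac14$ whenever the variance grows more slowly than any power. This is the case for the $\beta$-ensembles, where $V=O(\ln N)$ \cite{NV}. For fermions we can also drop the repulsion, at the price of a smaller coefficient.

\begin{theorem}[interactions of either sign]\label{stable}
Replace the pair sum in \eqref{ham} by any real symmetric function $U(x_1,\dots,x_N)\ge-BN$, with $B\ge1$, that is invariant under a common translation. Let $0<\theta\le1$. Every fermionic state with energy at most $\min(BN,E_N+N^{-\theta})$ satisfies
\[
\frac1{10\sqrt BN}\int_{|y|\le5\sqrt BN}I(y)\,\dd y\ \ge\ \frac{\theta^2\ln N}{320\,qB}-3 .
\]
\end{theorem}

The mechanism is simple to describe. A weakly correlated chain of $N$ labelled particles reveals a common displacement with precision about $N^{-1/2}$. In the trap, however, the centre of mass fluctuates by a distance of order one, whatever the interaction. The next inequality turns this conflict into a bound. It involves no Hamiltonian.

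\begin{theorem}\label{general}
Let $x_1\le\dots\le x_N$ be random points on the line, with $N$ fixed, and let $\cN(y)$ count those in $(-\infty,y]$. Take $b>0$, an interval $W=[y_1,y_2]$, and put $W^+=[y_1-b,y_2]$. Let $p$ be the probability that $(y-b,y]$ contains a point, averaged over $y\in W$. Let $\rho|W|$ be the mean number of points in $W^+$, and let
\begin{equation}\label{tau}
\tau=\liminf_{s\downarrow0}\frac1s\,d_{\rm TV}\big(\cN|_{W^+},\ \cN(\cdot-s)|_{W^+}\big),
\end{equation}
where $d_{\rm TV}$ is the total variation distance between the laws. If $\tau<\infty$, then for every $0<\alpha\le\frac12$,
\begin{equation}\label{master}
\frac1{|W|}\int_WI(y)\,\dd y\ \ge\ p\Big[\frac{\alpha(1-\alpha)}2\ln\frac{|W|}b-\alpha\ln(2+b\tau)\Big]-\ln(1+\rho b)-2 .
\end{equation}
\end{theorem}

For normalized states, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tv}
d_{\rm TV}(|\Psi|^2,|\Phi|^2)\le\|\Psi-\Phi\|.
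\end{equation}
Taking $\Phi=e^{-is(P-\langle P\rangle)}\Psi$, with $P$ the total momentum, shows that $\tau$ is at most the standard deviation $\Delta P$. We first prove Theorem \ref{general}, in two steps. We then deduce Theorems \ref{half}--\ref{stable}, and finally show that \eqref{master} is sharp.

\medskip
{\it An entropy inequality for a chain.} Let $X$ be a random vector in $\mathbb R^m$ whose images under surjective linear maps all have finite differential entropy. This holds for a nondegenerate Gaussian, and for a bounded density of bounded support. Put $\nabla X=(X_2-X_1,\dots,X_m-X_{m-1})$ and
\[
\cJ(X)=\sum_{k=1}^{m-1}I(X_{\le k}:X_{>k}),\qquad F(X)=h(X)-h(\nabla X)=h(X_1\,|\,\nabla X).
\]
Thus $F$ is the entropy of the position of the chain given its shape. From now on $\kappa=\alpha(1-\alpha)/2$.

\begin{proposition}\label{chain}
For $0<\alpha\le\frac12$,
\begin{equation}\label{BLchain}
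\cJ(X)+\alpha\,h(X)-m\alpha\,F(X)\ \ge\ \Gamma_m\ \ge\ \kappa\,m\ln m,
\end{equation}
where
\begin{equation}\label{Gamma}
\Gamma_m=\frac{m\alpha}2\ln m-\frac12\sum_{i=1}^{m-1}(m-i)\Big[(i-\alpha)\ln\Big(1-\frac\alpha i\Big)+(i+\alpha)\ln\Big(1+\frac\alpha i\Big)\Big].
\end{equation}
The value $\Gamma_m$ is attained by a Gaussian vector.
\end{proposition}

For $m=2$ this is an entropic form of the sharp Young inequality \cite{Beckner,BL}. For general $m$ we use the geometric Brascamp--Lieb inequality of Ball and Barthe \cite{geometric}. It states that if orthogonal projections $\Pi_j$ of $\mathbb R^m$ and weights $d_j>0$ satisfy $\sum_jd_j\Pi_j=1$, then
\[
\int\prod_jf_j(\Pi_jy)^{d_j}\,\dd y\le1
\]
for all probability densities $f_j$ on the ranges of the $\Pi_j$. Let $f_j$ be the density of $\Pi_jY$. Since $h(Y)\le-\E\ln f(Y)$ for any $f\ge0$ of mass at most one, we get the entropic form \cite{CCE}
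\begin{equation}\label{BLent}
h(Y)\le\sum_jd_j\,h(\Pi_jY),
\end{equation}
with equality for the standard Gaussian.

\emph{Proof of Proposition \ref{chain}.} For $m=1$ all three expressions in \eqref{BLchain} vanish, so let $m\ge2$. The left side of \eqref{BLchain} is
\begin{equation}\label{expanded}
\sum_{k=1}^{m-1}\big[h(X_{\le k})+h(X_{>k})\big]+m\alpha\,h(\nabla X)-(m-1)(1+\alpha)\,h(X).
\end{equation}
We find coordinates in which it has the form \eqref{BLent}, by means of a rank-one perturbation.

Let $D=\mathrm{diag}(1,\dots,m)$ in the standard basis $\bm e_j$. Put $c_k^\pm=\prod_{i=1}^k(1\pm\alpha/i)$, and define $\bm u$ by $u_j=(\alpha\,c^-_{j-1}c^+_{m-j})^{1/2}$. Comparing residues at $z=j$ gives
\begin{equation}\label{secular}
\frac{\det(z-D-\bm u\bm u^T)}{\det(z-D)}=1-\sum_j\frac{u_j^2}{z-j}=\prod_{k=1}^m\frac{z-k-\alpha}{z-k}.
\end{equation}
So $D+\bm u\bm u^T$ has eigenvalues $k+\alpha$, and taking traces gives $|\bm u|^2=m\alpha$. Let $\bm f_k$ be its normalized eigenvectors and $u'_k=\bm u\cdot\bm f_k$. The reciprocal of \eqref{secular} equals $1+\sum_ku_k'^2/(z-k-\alpha)$. Its residues, and the eigenvalue equation, give
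\[
u_k'^2=\alpha\,c^+_{k-1}c^-_{m-k},\qquad \bm e_j\cdot\bm f_k=\frac{u_ju'_k}{k+\alpha-j}.
\]

Let $\Pi_k$ project on the span of $\bm e_1,\dots,\bm e_k$, let $\Pi'_k$ project on the span of $\bm f_{k+1},\dots,\bm f_m$, and let $\Pi^\perp$ project on $\bm u^\perp$. Then $\sum_{k=1}^{m-1}\Pi_k=m-D$ and $\sum_{k=1}^{m-1}\Pi'_k=D+\bm u\bm u^T-1-\alpha$. Hence
\begin{equation}\label{resolution}
\sum_{k=1}^{m-1}(\Pi_k+\Pi'_k)+m\alpha\,\Pi^\perp=(m-1)(1+\alpha).
\end{equation}
Next define numbers $a_{kj}$ and vectors $\bm g_k$ by
\[
\varphi_k(z)=\frac{\prod_{i=1}^{k-1}(z-i-\alpha)}{\prod_{i=1}^k(z-i)}=\sum_{j=1}^k\frac{a_{kj}}{z-j},\qquad \bm g_k=\sum_{j=1}^k\frac{a_{kj}}{u_j}\,\bm e_j .
\]
Since $a_{kk}=c^-_{k-1}\neq0$, the vectors $\bm g_1,\dots,\bm g_k$ span the range of $\Pi_k$. Since $\bm g_k\cdot\bm f_i=u'_i\varphi_k(i+\alpha)$ vanishes for $i<k$, the vectors $\bm g_{k+1},\dots,\bm g_m$ span the range of $\Pi'_k$. Since $\bm g_k\cdot\bm u=\sum_ja_{kj}=1$, the differences $\bm g_{k+1}-\bm g_k$ span $\bm u^\perp$.

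Define $Y$ by $X_k=\bm g_k\cdot Y$. Then $X_{\le k}$, $X_{>k}$ and $\nabla X$ are invertible linear images of $\Pi_kY$, $\Pi'_kY$ and $\Pi^\perp Y$. Such maps change entropies by constants. By \eqref{BLent} and \eqref{resolution}, the expression \eqref{expanded} is therefore smallest when $Y$ is a standard Gaussian.

It remains to evaluate it there. The conditional variances are
\[
\sigma_k^2:=\mathrm{Var}(X_k|X_{<k})=(\bm g_k\cdot\bm e_k)^2=\frac{c^-_{k-1}}{\alpha\,c^+_{m-k}},\qquad
\mathrm{Var}(X_k|X_{>k})=(\bm g_k\cdot\bm f_k)^2=\sigma^2_{m+1-k},
\]
where we used $\varphi_k(k+\alpha)=1/(\alpha c^+_{k-1})$. Also $\mathrm{Var}(X_1|\nabla X)=|\bm u|^{-2}=1/(m\alpha)$. The constants $\frac12\ln2\pi e$ cancel, and the left side of \eqref{BLchain} becomes
\[
\sum_{k=1}^m(m+1-2k+\alpha)\ln\sigma_k+\frac{m\alpha}2\ln(m\alpha).
\]
Here $\ln\alpha$ cancels, and the coefficient of $\ln(1\pm\alpha/i)$ is $-\frac12(m-i)(i\pm\alpha)$. This is \eqref{Gamma}.

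Finally, the bracket in \eqref{Gamma} equals $\sum_{n\ge1}\alpha^{2n}i^{1-2n}/[n(2n-1)]$, which is at most $\alpha^2/i+\alpha^4/(2i^3)$. We have
\[
\sum_{i<m}\frac{m-i}i=m\sum_{i=2}^m\frac1i\le m(\ln m-0.19),\qquad
\sum_{i<m}\frac{(m-i)\alpha^2}{2i^3}\le0.16\,m .
\]
So the sum in \eqref{Gamma} is at most $\alpha^2m\ln m$, and $\Gamma_m\ge\kappa m\ln m$. $\square$

\medskip
{\it From the chain to cuts in space.} Proposition \ref{chain} cuts between consecutive labels, whereas $I(y)$ cuts at a fixed point of space. To prove Theorem \ref{general} we connect the two by placing random markers in the gaps. We may assume $p>0$.

Write $\bm x$ for the configuration, and set $x_{N+1}=\infty$. Let $\xi_j$ be uniform on $(0,b)$, independent of each other and of $\bm x$. Call $Y_j=x_j+\xi_j$ a \emph{marker} if $Y_j<x_{j+1}$. Given $\bm x$, the mean density of markers at $y$ is $1/b$ if the event
\[
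O_y=\{(y-b,y]\text{ contains a point}\}
\]
occurs, and zero otherwise. Let $\Lambda$ be the set of labels of the markers in $W$. Then
\[
\bar m:=\E|\Lambda|=p|W|/b .
\]
For a nonempty value $\lambda$ of $\Lambda$ with positive probability, let $f_\lambda$ be the conditional density of $(Y_j)_{j\in\lambda}$. It is bounded by $b^{-|\lambda|}/\Prob(\Lambda=\lambda)$. Let $\cJ_\lambda$, $h_\lambda$ and $F_\lambda$ refer to this density, and put $\cJ_\emptyset=0$. We estimate $\E\cJ_\Lambda$ from both sides.

For the lower bound, let $m=|\lambda|$. The markers are ordered and lie in $W$, so
\[
h_\lambda\le\ln(|W|^m/m!)\le m\ln(e|W|/m).
\]
Use as coordinates the position $t$ of the first marker and the vector $z$ of successive differences. Put $M_\lambda=\int\mathrm{ess\,sup}_tf_\lambda(t,z)\,\dd z$. By Jensen's inequality,
\[
-F_\lambda=\E\Big[\ln\frac{f_\lambda(t,z)}{\int f_\lambda(t',z)\,\dd t'}\ \Big|\ \Lambda=\lambda\Big]\le\ln M_\lambda .
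\]
For an integrable function $f$ of one variable, $f-f(\cdot-s)$ has integral zero. Hence
\[
\int_{t-s}^tf=\int_{-\infty}^t[f-f(\cdot-s)]\le\tfrac12\|f-f(\cdot-s)\|_1 .
\]
Apply this at fixed $z$, divide by $s$, and use Lebesgue's differentiation theorem and Fatou's lemma. This gives
\begin{equation}\label{Mbound}
\sum_{\lambda\ne\emptyset}\Prob(\Lambda=\lambda)M_\lambda\le\liminf_{s\downarrow0}\frac1s\,d_{\rm TV}\big((\Lambda,Y_\Lambda),(\Lambda,Y_\Lambda+s)\big)\le\tau+\frac2b .
\end{equation}
To see the last inequality, note that $(\Lambda,Y_\Lambda+s)$ is the list of markers of $\bm x+s$ in $W+s$. Replacing $W+s$ by $W$ changes this list with probability at most $2s/b$. The labelled markers in $W$ are obtained from $\cN|_{W^+}$ by a fixed random rule, which cannot increase the distance in \eqref{tau}.

Proposition \ref{chain} now gives $\cJ_\lambda\ge\kappa m\ln m+\alpha m\ln[m/(e|W|M_\lambda)]$. We average, using the convexity of $m\ln m$, the log-sum inequality and \eqref{Mbound}:
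\begin{equation}\label{lower}
\E\cJ_\Lambda\ \ge\ \frac{p|W|}b\Big[\kappa\ln\frac{p|W|}b-\alpha\ln\frac{e(2+b\tau)}p\Big].
\end{equation}

For the upper bound, let $\pi_j=\Prob(j\in\Lambda)$, and let $I_j$ denote mutual information conditional on the event $j\in\Lambda$. Let $Z_j^-$ and $Z_j^+$ be the labelled lists of markers in $W$ with labels below and above $j$. Conditioning on a function of either argument cannot increase a mutual information. We may thus drop the conditioning on the rest of $\Lambda$:
\begin{equation}\label{split}
\E\cJ_\Lambda\le\sum_j\pi_jI_j(Z_j^-,Y_j:Z_j^+)=\sum_j\pi_jI_j(Z_j^-:Z_j^+|Y_j)+\sum_j\pi_jI_j(Y_j:Z_j^+).
\end{equation}

Put $p_j(y)=\Prob(\cN(y)=j,\,O_y)$. Given $j\in\Lambda$, the marker $Y_j$ has density $p_j(y)/(b\pi_j)$ on $W$. Given also $Y_j=y$, the configuration has its original law conditioned on $\{\cN(y)=j\}\cap O_y$. The lists $Z_j^-$ and $Z_j^+$ are then functions of the left part $\bm x_{\le y}$ and the right part $\bm x_{>y}$ respectively, and of disjoint sets of independent $\xi_i$. By data processing, the first sum on the right of \eqref{split} is at most
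\begin{equation}\label{first}
\frac1b\int_WI\big(\bm x_{\le y}:\bm x_{>y}\,\big|\,\cN(y),1_{O_y}\big)\,\dd y\ \le\ \frac1b\int_W\big[I(y)-H(\cN(y))\big]\dd y .
\end{equation}
Here we used that $O_y$ depends only on the left part, and that $\cN(y)$ is a function of each part because $N$ is fixed.

In the second sum, $I_j(Y_j:Z_j^+)\le I_j(Y_j:\bm x)$, again by data processing. Given $\bm x$ and $j\in\Lambda$, the marker $Y_j$ is uniform on an interval of length $bk_j$, where $k_j=\Prob(j\in\Lambda|\bm x)$. Therefore
\[
\pi_jI_j(Y_j:\bm x)=\frac1b\int_Wp_j\ln\frac1{p_j}\,\dd y+\E\Big[k_j\ln\frac1{k_j}\Big]+\pi_j\ln\pi_j .
\]
The last term is not positive, and $\sum_jp_j\ln(1/p_j)\le H(\cN(y))+\ln2$. Moreover $\E\sum_jk_j=\bar m$, and $k_j>0$ only if $x_j\in W^+$. Jensen's inequality then gives $\E\sum_jk_j\ln(1/k_j)\le\bar m\ln(\rho|W|/\bar m)$. When we add \eqref{first}, the entropy of the particle number cancels:
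\begin{equation}\label{upper}
\E\cJ_\Lambda\ \le\ \frac{|W|}b\Big[\frac1{|W|}\int_WI(y)\,\dd y+\ln2+p\ln\frac{\rho b}p\Big].
\end{equation}
Combine \eqref{lower} and \eqref{upper}. We have $p\ln(\rho b)\le\ln(1+\rho b)$ and $p\ln(1/p)\le1/e$. The remaining constants add up to at most $(\kappa+\alpha+1)/e+\alpha+\ln2<2$. This proves Theorem \ref{general}. $\square$

\medskip
{\it The half-line.} To prove Theorem \ref{half} we must bound $\tau$ and show that $p\to1$. Let $\cQ\ge0$ be the quadratic form of $\mathcal H_N-E_N$.

In a harmonic trap the centre of mass separates from any translation invariant interaction \cite{Kohn}. It is an oscillator of mass $N$ and frequency $1/N$, and the energy of the relative motion is at least $E_N-1/(2N)$. So $\langle P^2\rangle/(2N)\le1/(2N)+\cQ(\Psi)$. If $\cQ(\Psi)\le N^{-\theta}$, this gives
\begin{equation}\label{kohn}
\tau\le\sqrt3\,N^{(1-\theta)/2}.
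\end{equation}

Next we bound $\mu_N$ below, by Neumann bracketing as in \cite{DysonLenard}. In a cell of fixed length $\ell_0$, the kinetic and interaction energy of $n$ particles is at least
\begin{equation}\label{exclusion}
e_0\,(n-q)_+ ,\qquad e_0>0 .
\end{equation}
For fermions this follows from the Pauli principle and the kinetic energy alone, with $e_0=\pi^2/(2\ell_0^2)$. For bosons, take $\ell_0$ so large that $w$ is not zero on $(-\ell_0,\ell_0)$. The lowest two-particle energy is then positive, because zero kinetic energy forces a constant wave function. Grouping the particles in pairs gives \eqref{exclusion}.

Cover an interval centred at the origin by $\lfloor N/2q\rfloor$ such cells. For large $N$, each particle outside it has trap energy bounded below by a positive constant. Hence $E_N\ge cN$ with $c>0$. Since $w\ge0$, the Hamiltonian of $N+1$ particles is at least $1/N$ times the sum of the $N+1$ Hamiltonians obtained by omitting one particle. It follows that
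\begin{equation}\label{mu}
\mu_N\ge E_N/N\ge c,
\end{equation}
and in particular $L_*>0$.

Large voids are unlikely, because a particle could be added to a void at a cost below $\mu_N$. To make this precise, fix $y$ and let $r(\bm x)$ be the distance from $y-b/2$ to the nearest particle. Let $\vartheta(r)$ vanish for $r\le b/4$, equal $\pi/2$ for $r\ge b/2$, and be linear in between. Put $\chi=\sin\vartheta(r(\bm x))$ and $\tilde\chi=\cos\vartheta(r(\bm x))$. Since $|\nabla r|=1$ almost everywhere, the localization formula gives
\[
\cQ(\chi\Psi)\le\cQ(\chi\Psi)+\cQ(\tilde\chi\Psi)\le\cQ(\Psi)+2\pi^2/b^2 .
\]
Let $\phi_y$ be the normalized Dirichlet ground state of the interval of length $b/4$ centred at $y-b/2$. Its kinetic energy is $8\pi^2/b^2$. Use the (anti)symmetrization of $\chi\Psi\otimes\phi_y$ as a trial state for $N+1$ particles. Its $N+1$ terms have disjoint supports, and the added particle is at distance at least $b/8$ from all the others. With $U_W=\max_{x\in W^+}x^2/(2N^2)$, the variational principle gives, for $y\in W$,
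\[
(\mu_N-U_W)\langle\chi^2\rangle\le\cQ(\Psi)+\frac{10\pi^2}{b^2}+\int\phi_y(z)^2\Big\langle\sum_iv(x_i-z)\,1_{|x_i-z|\ge b/8}\Big\rangle\dd z .
\]
Now $\chi=1$ when $(y-b,y]$ is empty. If $\mu_N>U_W$, averaging over $y$ yields
\begin{equation}\label{void}
(\mu_N-U_W)(1-p)\le\cQ(\Psi)+\frac{10\pi^2}{b^2}+\frac N{|W|}\int_{|r|\ge b/8}v(r)\,\dd r .
\end{equation}

Take $W=[NL_1,NL_2]$ and $b=\ln N$. Then $\liminf(\mu_N-U_W)>0$, so \eqref{void} shows that $p\to1$. Also $\rho\le1/(L_2-L_1)$. Insert \eqref{kohn} in \eqref{master} with $\alpha=\theta/2$. The coefficient of $\ln N$ in the bracket is
\begin{equation}\label{optimize}
\frac{\alpha(1-\alpha)}2-\frac{\alpha(1-\theta)}2=\frac{\theta^2}8,
\end{equation}
and all other terms are $O(\ln\ln N)$. This proves Theorem \ref{half}; ground states are covered by $\theta=1$. $\square$

\medskip
{\it The box and the ring.} For Theorem \ref{box} we displace the particles near one endpoint only. We control this motion by a sum-rule argument of the kind used in \cite{sumrule}.

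Let $\Psi$ be a ground state, and let $g$ be smooth, compactly supported and of integral zero. Let $T_s$ be the unitary map induced by $x\mapsto x+sg(x)$ on every particle. Then $T_s\Psi=\Psi-sD_g\Psi+o(s)$ in $L^2$, where $D_g=\sum_i[g(x_i)\partial_i+g'(x_i)/2]$. We claim that
\begin{equation}\label{sumrule}
\|D_g\Psi\|^4\le\frac14\Big\langle\sum_ig(x_i)^2\Big\rangle\,\mathcal M,\qquad
\mathcal M=\limsup_{s\to0}\frac{\cQ(T_s\Psi)+\cQ(T_{-s}\Psi)}{s^2}.
\end{equation}
Indeed, let $G'=g$ and $f=\sum_iG(x_i)$. This function is bounded, and it is periodic on the ring. For $\Phi$ in the form domain we have $\cQ(\Psi,f\Phi)=0$. Subtracting this from $\cQ(f\Psi,\Phi)$ gives
\[
\cQ(f\Psi,\Phi)=\frac12\int\nabla f\cdot(\bar\Psi\nabla\Phi-\Phi\nabla\bar\Psi)=-\langle D_g\Psi,\Phi\rangle .
\]
In particular $\cQ(f\Psi)=\frac12\langle\sum_ig(x_i)^2\rangle$. The Cauchy--Schwarz inequality for $\cQ$, with $\Phi=(T_{-s}\Psi-T_s\Psi)/2s$, gives \eqref{sumrule} as $s\to0$.

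To estimate $\mathcal M$, change variables and put $J_i=1+sg'(x_i)$. The kinetic energy of $T_s\Psi$ is
\[
\frac12\sum_i\int J_i^{-2}\Big|\partial_i\Psi-\frac{sg''(x_i)}{2J_i}\Psi\Big|^2 .
\]
The contact term acquires a factor $J_i^{-1}$. In $v$, the distance $x_i-x_j$ is multiplied by $1+st_{ij}$, where $t_{ij}$ is the average of $g'$ between $x_j$ and $x_i$. Using \eqref{regular}, we obtain
\begin{equation}\label{stiff}
\mathcal M\le C\sum_i\int\big[g'(x_i)^2|\partial_i\Psi|^2+g''(x_i)^2|\Psi|^2\big]
+C\Big\langle\sum_{i<j}t_{ij}^2\,(w+\zeta)(x_i-x_j)\Big\rangle+\frac1{N^2}\Big\langle\sum_ig(x_i)^2\Big\rangle .
\end{equation}
On the ring the last term is absent, and the pair sum includes the periodic images.

The kinetic energy and $\langle\sum_{i<j}(w+\zeta)\rangle$ are both $O(N)$. To see this, iterate \eqref{regular} with $t=\frac12$, which shows that $v$ is integrable on $|r|\ge\frac12$. Placing one particle in the middle half of each of $N$ consecutive unit cells around the origin then gives $E_N\le CN$. If $\zeta\ne0$, divide space into equal cells, so short that $v$ is bounded below by a positive constant within a cell. With $n_a$ the occupation numbers,
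\[
\sum_{i<j}\zeta(x_i-x_j)\le C\sum_an_a^2\le C\Big(N+\sum_{i<j}v(x_i-x_j)\Big).
\]

We now choose the geometry:
\[
\begin{array}{lllll}
\text{trap:}&\ell=N,&K_-=(-\infty,0],&K_+=(0,\infty),&W=[NL_1,NL_2];\\
\text{ring:}&\ell\le N/2,&K_-=(-\ell,0],&K_+=(0,\ell],&W=[\ell/4,\ell/2].
\end{array}
\]
Let $b=\ln\ell$ and $g(x)=g_0(x/\ell)$. Here $g_0$ is fixed, has integral zero, has compact support in the interior of $K_+/\ell$, and equals $1$ near $W/\ell$.

In the trap we have $|g'|\le C/N$ and $|g''|\le C/N^2$. On the ring the state is translation invariant, so the weights $g^2$, $g'^2$, $g''^2$ and $t_{ij}^2$ can be averaged over translations. By Jensen's inequality, the average of $t_{ij}^2$ is at most $N^{-1}\int g'^2=C/(N\ell)$. In both cases $\mathcal M\le C/\ell$ and $\langle\sum_ig(x_i)^2\rangle\le C\ell$. Therefore
\begin{equation}\label{Dbound}
\|D_g\Psi\|\le C .
\end{equation}

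For both windows $W$ and $-W$ we have $\rho\le C$ and $p\to1$. In the trap this follows from \eqref{void}. On the ring, apply \eqref{exclusion} to $\lfloor N/\ell_0\rfloor$ cells with $\ell_0\ge2q$. Each holds $\ell_0$ particles on average, so \eqref{mu} holds again. The proof of \eqref{void} then applies with $U_W=0$, and with $N/|W|$ replaced by the constant density $1$.

Let $\Xi$ be the configuration outside $K_+$, and let $I_+(y)$ be the mutual information, conditional on $\Xi$, between the two parts of $K_+$ cut at $y$. Given $\Xi$, the number of particles in $K_+$ is fixed, so Theorem \ref{general} applies to them. For large $\ell$ and small $s$, the map $x\mapsto x+sg(x)$ preserves $\Xi$ and translates the counting function on $W^+$ by $s$. By \eqref{tv}, \eqref{Dbound} and Fatou's lemma, $\E\,\tau(\Xi)\le C$. Take $\alpha=\frac12$ in \eqref{master}, replace $p$ by $1$ in the term containing $\tau$, and average over $\Xi$. Concavity of the logarithm gives
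\begin{equation}\label{conditional}
\frac1{|W|}\int_WI_+(y)\,\dd y\ge\Big(\frac18-o(1)\Big)\ln\ell .
\end{equation}
Let $I_-(y)$ be the mutual information, conditional on $N_{K_-}$, between the two parts of $K_-$ cut at $-y$. The same argument, with $g(-x)$ and the window $-W$, proves \eqref{conditional} for $I_-$.

Let $A=[-y,y]$, and identify a region with the configuration it contains. The chain rule gives
\[
I(A)\ge I(A\setminus K_+:A^c\setminus K_+)+I(A\cap K_+:A^c\cap K_+\,|\,\Xi).
\]
The second term is $I_+(y)$. The first is at least $I(A\cap K_-:A^c\cap K_-)$. Conditioning on a discrete variable raises a mutual information by at most the entropy of that variable. Thus
\[
I([-y,y])\ge I_+(y)+\max\{0,\ I_-(y)-H(N_{K_-})\}.
\]
By \eqref{holevo} and \eqref{conditional}, the average over $y\in W$ is at least $\Sigma(\ell,\mathrm{Var}\,N_{K_-})-o(\ln\ell)$. This is part (a).

On the ring, $K_-$ has length $\ell$ and $2y\le\ell$. Part (b) therefore follows once we show that $I$ increases with the length of the arc up to $N/2$. Let $-\eta(\ell)$ be the relative entropy of the configuration in an arc of length $\ell$ with respect to the Poisson process of unit density. It is finite because $\Psi\in H^1$. The mutual information of the arc is $\eta(\ell)+\eta(N-\ell)-\eta(N)$. Since the state is translation invariant and conditioning reduces entropy, $\eta(s+t)-\eta(s)$ is nonincreasing in $s$. For $\ell'<\ell\le N/2$, take $t=\ell-\ell'$ and compare $s=\ell'$ with $s=N-\ell$. This gives the monotonicity and proves Theorem \ref{box}. $\square$

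\medskip
{\it Interactions of either sign.} In the setting of Theorem \ref{stable} the bound \eqref{kohn} still holds, and it is enough to bound $p$ away from zero. The kinetic energy and the trap energy are each at most $2BN$. By Chebyshev's inequality, the mean number of particles with $|x|\le4\sqrt BN$ is at least $3N/4$.

Put $b=B^{-1/2}$ and divide the line into cells of length $b/2$. The Pauli bound \eqref{exclusion} gives
\[
\Big\langle\sum_a(n_a-q)_+\Big\rangle\le N/\pi^2<N/4 .
\]
So on average at least $N/(2q)$ occupied cells meet the region $|x|\le4\sqrt BN$. The event $O_y$ occurs throughout the cell to the right of an occupied cell. For $W=[-5\sqrt BN,5\sqrt BN]$ we conclude that
\[
p\ge\frac1{40\,qB},\qquad \frac{|W|}b\ge N,\qquad \rho b\le\frac1{10}.
\]
Apply \eqref{master} with $\alpha=\theta/2$, and use \eqref{kohn} and \eqref{optimize}. The constant terms are at most $\frac12\ln(2+\sqrt3)+\ln1.1+2<3$. This proves Theorem \ref{stable}. $\square$

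\medskip
{\it Sharpness.} For every $\alpha\in(0,\frac12]$ we construct states in which both sides of \eqref{master} equal $(\alpha^2/2+o(1))\ln N$.

Let $G_1,\dots,G_N$ be the centred stationary Gaussian sequence with unit variance and partial correlation $\alpha/n$ at distance $n$. Call its covariance matrix $\mathsf C$. The Szeg\H{o} recursion \cite{Simon} gives
\[
I(G_{\le k}:G_{>k})=-\frac12\sum_{i\le k<j}\ln\Big(1-\frac{\alpha^2}{(j-i)^2}\Big)\le\frac{\alpha^2}2\ln N+O(1),
\]
\[
\bm 1^T\mathsf C^{-1}\bm 1=\sum_{n=0}^{N-1}\prod_{i=1}^n\frac{i-\alpha}{i+\alpha}=N^{1-2\alpha+o(1)} .
\]
Put $x_k=ka+G_k$ with $a=(\ln N)^2$. Take the square root of the density of $\bm x$ and multiply it by $\prod_k\chi_0(G_k)$. Here $\chi_0(t)$ equals $1$ for $|t|\le\ln N-1$, vanishes for $|t|\ge\ln N$, and is linear in between. Normalize, and extend by (anti)symmetry. The cutoff acts with a probability smaller than any power of $N$. Hence $\Delta P\le(\bm 1^T\mathsf C^{-1}\bm 1)^{1/2}+o(1)$. With $b=2a$ and $W=[2a,Na]$ we have $p=1$ and $\rho b=O(1)$. The right side of \eqref{master} is thus at least $(\alpha^2/2-o(1))\ln N$.

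The cutoff amounts to conditioning on an acceptance event for each side of a cut. It therefore multiplies $I(G_{\le k}:G_{>k})$ by at most $1+O(1/N)$. If $y$ lies between the supports of particles $k$ and $k+1$, the resulting quantity is exactly $I(y)$. If $y$ lies in the support of particle $k$, condition on the side where that particle falls. This bounds $I(y)$ by $\ln2$ plus the two adjacent values. Such $y$ make up a fraction $O(1/\ln N)$ of $W$. The left side of \eqref{master} is therefore at most $(\alpha^2/2)\ln N+O(1)$, as claimed.

\medskip
To conclude, the logarithmic growth of entanglement in the ground state of a trapped gas does not depend on the random matrix structure of the free fermion case. On average over the cuts inside the cloud, the entropy grows at least logarithmically for every repulsive gas of the form \eqref{ham}. Any law $S\simeq\frac c6\ln N$ for that average must have $c\ge\frac34$. By Theorem \ref{half}, any state within $N^{-\theta}$ of the ground state energy also has Schmidt rank at least $N^{\theta^2/8-o(1)}$ across some cut. This limits the accuracy of matrix product approximations.

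Two questions remain open here. First, we have shown that \eqref{master} is sharp among all states, but not that a ground state attains the constant $\frac18$ in \eqref{main}. The prediction of \cite{AR,Stephan} suggests that the Gaussian ensembles attain it. Second, our bound on $S$ passes through a measurement of positions, and so it does not reach the conformal value $\frac16$. A version of Proposition \ref{chain} for the entanglement of pure states would be the natural route to $c\ge1$.

\end{document}
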